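\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\title{The Expressive Power of Autoregressive Linear Threshold Functions:\\
Linear Memory and Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An autoregressive linear threshold function (LTF) extends a binary string by repeatedly thresholding one fixed weighted sum of its last $d$ bits. Doron-Arad, Mehalel, and Mossel recently showed that these recurrences shatter a specially built set of $\Theta(d^2)$ prompts. We determine which functions they compute. Up to a constant factor in $d$, an autoregressive LTF running for at most $2^d$ steps is equivalent to a Turing machine with $d$ bits of memory and a read-only program of $d^2$ bits. The simulation needs no encoding of the input, and it is correct on all but an exponentially small fraction of the prompts.

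We derive three consequences. The optimal dimension for simulating Boolean circuits with $n$ inputs and $s$ gates is $\Theta(n+\sqrt{s\log s})$. Almost every set of $cd^2$ prompts is shattered, and learning from final answers takes $\Theta(d^2)$ examples even under the uniform distribution. Finally, at horizon $2^{O(d)}$ and margin $2^{-O(d)}$, the majority prediction of a stochastic logistic generator is computed by a deterministic autoregressive LTF of dimension $O(d)$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Iteration can turn an elementary rule into a general purpose computer, as it does for the cellular automaton Rule 110~\cite{cook2004}. Once a family of rules is known to be universal, the next question is quantitative: how large must a rule be to perform a given computation?

For language models, this asks how far intermediate tokens can substitute for parameters. In the framework of Joshi et al.~\cite{joshi2025}, one next-token generator runs for $T$ steps and its last token is taken as the answer. A learner sees either the answers alone (\emph{end-to-end}, or e2e, supervision) or the whole generated sequences (\emph{chain-of-thought}, or CoT, supervision).

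The basic generator in this theory is a \emph{linear threshold function} (LTF). Given $w\in\mathbb Q^d$ and a prompt $x=(x_{1-d},\ldots,x_0)\in\{0,1\}^d$, put $z_t=x_t$ for $t\le0$ and
\begin{equation}\label{eq:model}
 z_t=\mathbf 1\Bigl\{\sum_{\ell=1}^d w_\ell z_{t-\ell}\ge1\Bigr\}\qquad(t\ge1).
\end{equation}
We write $f_w^T(x)=z_T$ and $\F_{d,T}=\{f_w^T:w\in\mathbb Q^d\}$. We call $d$ the \emph{dimension} and $T$ the \emph{horizon}.

Two recent results show that this class is rich. Magen, Joshi, and Vardi~\cite{magen2026} simulate every threshold circuit with $n$ inputs and $s$ gates in dimension $O(ns+s^2)$ and horizon $O(s^2)$. They spend a coordinate of $w$ on every weight of the circuit, and suggest that this is necessary. Doron-Arad, Mehalel, and Mossel~\cite{doron2026vc} prove that $\F_{d,T}$ has VC dimension $\Theta(d^2)$ for $T\ge d^2$, compared with $d$ for $T=1$. Both constructions start from prompts that already contain a sparse, carefully aligned layout of the computation. They leave open which functions the class contains, what dimension a given function requires, and whether any of this power is present on ordinary prompts.

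\paragraph{Our results.}
A \emph{machine} is a deterministic multitape Turing machine with two read-only tapes. One holds the input, and the other holds a binary string $P$, the \emph{program} (or advice). Space refers to the work tapes only. A prompt is \emph{$m$-dense} if it does not contain $m$ consecutive zeros. A uniformly random prompt is $m$-dense with probability at least $1-d2^{-m}$.

Our first theorem says that $O(m)$ weights can run any program of $m^2$ bits that uses space $m$, directly on the last bits of any dense prompt.

\begin{theorem}\label{thm:simulation}
For every machine $M$ there is a constant $C$ such that the following holds for all integers $m>n\ge1$ and $t\ge1$. Suppose that $M$, with a program $P$ of length at most $m^2$, computes $g:\{0,1\}^n\to\{0,1\}$ in space $m$ and time $t$. Then for all $d\ge Cm$ and $T\ge Cm^3t$ there is $w\in\Z^d$ such that
\[
 f_w^T(x)=g(x_{1-n},\ldots,x_0)\qquad\text{for every $m$-dense }x\in\{0,1\}^d .
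\]
Each weight has $O(\log m+|P|/m)$ bits.
\end{theorem}

This simulation accounts for everything the model can do. For $g:\{0,1\}^n\to\{0,1\}$, let $D(g)$ be the least $d\ge n$ for which some $w\in\mathbb Q^d$ and $T\le2^d$ satisfy
\[
 f_w^T(1^{d-n}x)=g(x)\qquad(x\in\{0,1\}^n).
\]
Every trajectory has entered its cycle by time $2^d$, and the bound on $T$ keeps the horizon itself from serving as a long program. We pad with ones because $0^d$ is a fixed point of \eqref{eq:model}. Exchanging the two symbols gives an LTF with a bias and zero padding, as in~\cite{joshi2025,magen2026}.

Fix a universal machine $U$ that simulates every machine with a constant factor overhead in space, given a constant length prefix to its program. Define
\[
 K(g)=\min\bigl\{n+S+\sqrt{|P|}\ :\ U\text{ with program $P$ computes $g$ in space }S\bigr\}.
\]
Our main result determines the dimension required by each individual function.

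\begin{theorem}\label{thm:main}
There are constants $c,C>0$ such that every Boolean function $g$ satisfies
\[
 cK(g)\le D(g)\le CK(g).
\]
\end{theorem}

Thus, \emph{$d$ weights are worth $\Theta(d)$ bits of memory and $\Theta(d^2)$ bits of program}. Running time is nearly preserved as well. Theorem~\ref{thm:simulation} loses a polynomial factor. The converse simulation spends $d^{O(\log d)}$ steps per token, and $d^{O(1)}$ steps if the weights are integers of $O(d)$ bits. As an application, we obtain the optimal dimension for simulating circuits.

\begin{corollary}\label{cor:circuits}
The maximum of $D(g)$ over the functions computed by circuits with $n$ inputs and at most $s$ gates is
\begin{enumerate}
\item[(i)] $\Theta\bigl(n+\sqrt{s\log s}\bigr)$ for Boolean gates of fan-in two, when $n\le s\le2^n/n$;
\item[(ii)] $\Theta\bigl(\sqrt{ns(n+s)}\bigr)$ for threshold gates with arbitrary real weights, when $1\le s\le2^{n^{1/4}}$.
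\end{enumerate}
\end{corollary}

In particular, the LTF can have far fewer weights than the circuit it simulates. The horizons behind these optimal bounds are superpolynomial. Even with a polynomial horizon, Theorem~\ref{thm:simulation} gives dimension $O((n+s)\sqrt{s\log(n+s)})$ for threshold circuits, in place of $O((n+s)s)$.

\paragraph{Implication for random prompts.}
An ordinary LTF can fit random labels on at most about $2d$ points~\cite{cover1965}. With autoregressive steps, the capacity becomes quadratic for almost every choice of the points, at the same horizons as in~\cite{doron2026vc}.

\begin{theorem}\label{thm:random}
There are constants $c>0$ and $d_0$ such that the following holds for all $d\ge d_0$ and $T\ge d^2$. With probability at least $1-2^{-c\sqrt d}$, a sample of $\lfloor cd^2\rfloor$ independent uniform prompts consists of distinct points and is shattered by $\F_{d,T}$. Moreover, under the uniform distribution, every learner that receives at most $cd^2$ e2e examples has expected error above $1/5$ on some target in $\F_{d,T}$.
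\end{theorem}

At constant accuracy, $O(d^2)$ e2e examples~\cite{joshi2025} or $O(d)$ CoT examples~\cite{hanneke2026} suffice under every distribution. Hence the full statistical advantage of CoT supervision already appears under the uniform distribution.

\paragraph{Implication for stochastic generators.}
Let $\sigma(u)=1/(1+e^{-u})$. The \emph{logistic generator} with parameters $w\in\R^d$ and $b\in\R$ sets $Z_t=1$ with conditional probability $\sigma(b+\sum_{\ell}w_\ell Z_{t-\ell})$~\cite{doron2026stochastic}. Write $q^{(T)}_{w,b}(x)=\Pr(Z_T=1\mid x)$. The majority predictions $\ind{q^{(T)}_{w,b}(x)>1/2}$ can shatter $2^{\Omega(d)}$ prompts~\cite{doron2026vc}. That separation from the deterministic model uses a doubly exponential horizon and a triply exponentially small margin. We show that at singly exponential horizons and margins, randomness saves at most a constant factor in the dimension.

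\begin{theorem}\label{thm:stochastic}
There is a constant $C$ such that for all $d,T\ge1$, $0<\gamma\le1/2$, $w\in\R^d$, and $b\in\R$, there are $d\le d'\le C(d+\log(T/\gamma))$, $T'\le2^{d'}$, and $w'\in\Z^{d'}$ with
\[
 f^{T'}_{w'}(1^{d'-d}x)=\ind{q^{(T)}_{w,b}(x)>1/2}
 \qquad\text{whenever }|q^{(T)}_{w,b}(x)-1/2|\ge\gamma .
\]
If $|b|$ and all $|w_\ell|$ are at most $2^d$, one can take $T'\le(dT/\gamma)^C$.
\end{theorem}

\paragraph{Further related work.}
The dynamics of \eqref{eq:model} have long been studied under the name \emph{neuronal recurrence equation}~\cite{cosnard1992}. Joshi et al.~\cite{joshi2025} simulated threshold circuits in this model at a cost exponential in their depth. For transformers, the power of intermediate tokens has been related to time and space complexity~\cite{merrill2024}, and Li and Wang~\cite{liwang2025} match the context window of a constant size transformer with space. For an LTF the window and the number of parameters are the same quantity, and Theorem~\ref{thm:main} accounts for both roles. Corollary~\ref{cor:circuits}(i) uses Shalunov's algorithm for evaluating circuits in small space~\cite{shalunov2025}, which builds on work of Williams~\cite{williams2025} and of Cook and Mertz~\cite{cookmertz2024}.

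\subsection{Overview of the techniques}\label{sec:overview}

\subsubsection*{Theorems~\ref{thm:simulation} and~\ref{thm:main}: the characterization}

\paragraph{Running a program with several LTFs.}
We cut the program into pages and store each page as one integer coefficient. Binary search recovers a page with $m$ comparisons. This digit extraction is taken from~\cite{doron2026vc}; see also~\cite{bartlett2019}. Here it becomes a subroutine that a computation may call adaptively, as often as it likes. The whole computation takes place in a \emph{constant} number of $m$-bit registers, each updated by thresholding a convolution of the others.

\paragraph{Implementing the registers with one LTF.}
The LTF writes each register as a contiguous block. As in~\cite{doron2026vc,magen2026}, positions with distinct pairwise differences keep the updates from interfering. Such a layout must be at least quadratically longer than the number of items placed. We place whole registers, so it costs only a constant factor. Contiguous blocks also let a single weight copy the raw input into a register.

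\paragraph{Starting from an arbitrary prompt.}
The prompt knows nothing of this layout, and its bits pass under the weights as generation proceeds. We therefore use weights of three widely separated magnitudes. The largest are negative. They silence the LTF when it sees a dense string, and they contribute nothing where a register is due. The middle ones perform the computation. The smallest matter only when the other two contribute zero. They detect the edge between the prompt and the silence after it, start a clock, and copy the input. The generated sequence has the form
\[
 \underbrace{\cdots\,u}_{\text{prompt}}\
 \underbrace{0\cdots\cdots0}_{\text{silence}}\
 \underbrace{1^m\,0\cdots0\,1^m\,0\cdots0\,1^m}_{\text{clock}}\ 0\cdots0\
 \underbrace{u}_{\text{input}}\ 0\cdots0\
 \underbrace{Y_1\,0\cdots0\,Y_2\,\cdots}_{\text{computation}}
\]
The LTF cannot tell trailing zeros of the prompt from its own silence. It computes one answer for every possible number of trailing zeros and writes these answers consecutively, so that the right one falls at time $T$.

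\paragraph{The converse.}
Writing down the weights may take order $d^2\log d$ bits, which is too many. We instead store the $d+1$ tight constraints at a vertex of the polyhedron of equivalent weight vectors. They take $O(d^2)$ bits, and determinants recover each output bit in small space.

\subsubsection*{Theorems~\ref{thm:random} and~\ref{thm:stochastic}: the applications}

Both proofs consist of writing a program. To shatter random prompts, we store their labels in a hash table that takes a constant number of bits per prompt and is searched by loading two pages. To remove randomness, we use Nisan's generator~\cite{nisan1992}. For space $d$ and time $2^{O(d)}$ it is specified by $O(d)$ hash functions of $O(d)$ bits each, which is just the amount of program that $O(d)$ weights can hold.

\paragraph{Organization.}
Sections~\ref{sec:several} and~\ref{sec:single} prove Theorem~\ref{thm:simulation}. Section~\ref{sec:converse} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:circuits}. Sections~\ref{sec:random} and~\ref{sec:stochastic} prove Theorems~\ref{thm:random} and~\ref{thm:stochastic}. Throughout, $[k]=\{1,\ldots,k\}$ and logarithms have base $2$.

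\section{Running a Program with Several LTFs}\label{sec:several}

This section introduces two intermediate models and simulates the first by the second. Both have a \emph{width} $m\ge2$. Put $J=\{0,\ldots,m-1\}$.

A \emph{paged machine} is a deterministic multitape Turing machine that is run together with binary strings $P_0,\ldots,P_{m-1}$ of length less than $m$, called \emph{pages}. Its finite control does not depend on $m$ or on the pages. The cells of each tape are indexed by $J$. The heads start at cell $0$ and sense both ends of their tapes. One tape initially holds the input $u\in\{0,1\}^m$. Another, over the alphabet $\{0,1\}$, holds the output when the machine halts.

There is one special instruction. A \emph{load} overwrites a designated tape with the page $P_i$ and returns its head to cell $0$. Here $i$ is the head position on a second designated tape, the \emph{row tape}. A load counts as $m$ steps.

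A \emph{register program} has registers $Y_0,\ldots,Y_r\in\{0,1\}^J$, initially zero, and runs in rounds $\tau=0,1,\ldots$ on an input $u\in\{0,1\}^m$. Each round first sets $Y_0$ to $u$ if $\tau=0$, and to $0^m$ otherwise. It then performs, for $a=1,\ldots,r$ in order, the update
\begin{equation}\label{eq:update}
 Y_a(j)\leftarrow\mathbf 1\Bigl\{\beta_a+\sum_{b\ne a}\sum_{i\in J}W_{ab}(j-i)\,Y_b(i)\ge1\Bigr\}\qquad(j\in J),
\end{equation}
using the current contents of the other registers. The \emph{coefficients} $\beta_a$ and $W_{ab}(e)$, for $|e|<m$, are integers that do not depend on $u$ or $\tau$.

The point of the next lemma is that the number of registers does not grow with the width.

\begin{lemma}\label{lem:registers}
For every paged machine there are constants $r$ and $C$ with the following property. Suppose that, with width $m$ and pages of length less than $h\le m$, the machine computes $F:\{0,1\}^m\to\{0,1\}^m$ in time $t\ge1$. Then there is a register program with registers $Y_0,\ldots,Y_r$ and coefficients of absolute value at most $2^h$ such that, on every input $u$, we have $Y_r=F(u)$ after every round $\tau\ge Ct$.
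\end{lemma}

\begin{proof}
We first replace loads by comparisons. Encode page $i$, together with a marker for its end, as
\[
 \theta_i=2^{|P_i|}+\sum_{j<|P_i|}2^jP_i(j)<2^h .
\]
Give the machine an extra binary \emph{value tape}, with contents $v\in\{0,1\}^J$. At every step, let its transition function also receive the \emph{test bit}
\begin{equation}\label{eq:test}
 \mathbf 1\Bigl\{\theta_i\ge\sum_{j\in J}2^jv_j\Bigr\}
 =\mathbf 1\Bigl\{\theta_i\ge\sum_{j\in J}2^{\min\{j,h\}}v_j\Bigr\},
\end{equation}
where $i$ is the head position on the row tape. The two sides agree because $\theta_i<2^h$.

To perform a load, set $v=0^m$. For $j=m-1,\ldots,0$, set $v_j=1$, and reset it to $0$ if the test bit is then $0$. At the end $v$ is the binary expansion of $\theta_i$, and the machine copies the bits below its highest one to the designated tape. This takes $O(m)$ steps. We obtain a machine without loads that computes $F$ in $O(t)$ steps.

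Next, each of the following operations is an instance of \eqref{eq:update}, with the result written to a separate register.
\begin{itemize}
\item Constants, copies, negation $\ind{1-Y(j)\ge1}$, and conjunction $\ind{-1+Y(j)+Y'(j)\ge1}$. Hence any fixed Boolean function can be applied coordinatewise with a constant number of registers.
\item The shifts $j\mapsto Y(j-1)$ and $j\mapsto Y(j+1)$, where entries outside $J$ are read as zero. Negating the two shifts of $1^m$ gives the unit vectors $e_0$ and $e_{m-1}$.
\item The \emph{broadcast} $j\mapsto\ind{\sum_iY(i)\ge1}$, obtained by setting $W_{ab}(e)=1$ for all $e$.
\end{itemize}
The test bit is also available. Suppose that $Y_b=e_i$ marks the head of the row tape and that $Y_{b'}=v$. Take $\beta_a=1$, $W_{ab}(-j)=\theta_j$, and $W_{ab'}(-j)=-2^{\min\{j,h\}}$ for $j\in J$, with all other coefficients of this update zero. Then $Y_a(0)$ equals \eqref{eq:test}, and the broadcast of $Y_a\wedge e_0$ holds this bit in every coordinate.

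Represent a configuration by a constant number of \emph{configuration registers}. Each tape has one register for every bit in a binary code for its alphabet. Each head is a unit vector, and each bit of the control state is stored as $0^m$ or $1^m$.

To compute the next configuration, we broadcast the conjunction of each head with each register of its tape, with $e_0$, and with $e_{m-1}$. We also broadcast the test bit. Every coordinate now holds all arguments of the transition function. Applying that function coordinatewise puts the new state, the symbols to be written, and the head moves in every coordinate. Each new tape register is a coordinatewise function of these values, the old tape register, and its head. Each new head is a coordinatewise selection among the old head and its two shifts. We let halting configurations be their own successors. All of this uses a constant number of \emph{temporary registers}.

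Finally, order the registers as follows: $Y_0$, the temporary registers, a \emph{flag} that is always updated to $1^m$, and the configuration registers, with the output tape last. The temporary registers read the flag as $0^m$ in round $0$ and as $1^m$ afterwards. According to the flag, the last temporary registers select either the initial configuration, built from $Y_0$, $e_0$, and constants, or the successor computed above. The configuration registers copy this selection. By induction, after round $\tau$ they hold the configuration reached after $\tau$ steps, which proves the lemma.
\end{proof}

\section{Implementing the Registers with One LTF}\label{sec:single}

We now run a register program with a single weight vector, starting from any dense prompt. Let $x\in\{0,1\}^d$ be $m$-dense, where $d\ge2m$. Let $\rho(x)\in J$ be its number of trailing zeros, and let $u(x)$ be the $m$ consecutive bits of $x$ that end with its last one. Thus $u(x)\,0^{\rho(x)}$ is a suffix of $x$.

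\begin{lemma}\label{lem:single}
Consider a register program of width $m$ with registers $Y_0,\ldots,Y_r$, where $r\ge1$, and coefficients of absolute value at most $2^h$. Suppose that on every input $u$ we have $Y_r=F(u)$ after every round $\tau\ge\tau_0$, where $\tau_0\ge0$. Put $p=10^{r+6}$. Then for all $d\ge5pm$ and $T\ge(\tau_0+5)pm$ there is $w\in\Z^d$, with entries of $O(h+\log(pm))$ bits, such that
\[
 f_w^T(x)=F(u(x))_{\rho(x)}\qquad\text{for every $m$-dense }x\in\{0,1\}^d .
\]
\end{lemma}

\begin{proof}
Set $k=r+5$, so that $p=10^{k+1}$. We use $k$ \emph{channels} $X_1,\ldots,X_k\in\{0,1\}^J$. They are initially zero and are written in this order in every round. Channel $a+4$ is the register $Y_a$, for $0\le a\le r$. Channels $1,2,3,k$ are \emph{clocks} and are always written as $1^m$.

Let $\delta(e)=\ind{e=0}$, and define
\begin{equation}\label{eq:kernels}
\begin{aligned}
 &V_{1,k}=V_{2,1}=V_{3,1}=V_{k,1}=\delta,\qquad V_{4,k}=-\delta,\\
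 &V_{a+4,1}=(2\beta_a-1)\delta,\qquad V_{a+4,b+4}=2W_{ab}
 \qquad(a\in[r],\ 0\le b\le r,\ b\ne a).
\end{aligned}
\end{equation}
All other $V_{a,b}$ are zero. When channel $a$ is about to be written, consider the quantity
\begin{equation}\label{eq:drive}
 H_a(j)=\sum_{b\ne a}\sum_{i\in J}V_{a,b}(j-i)X_b(i).
\end{equation}
In round $0$ it vanishes for $a=1$ and $a=4$, because $X_k$ is still zero. In every other case,
\begin{equation}\label{eq:sign}
 H_a(j)\ne0,\qquad\text{and the bit to be written is }\ind{H_a(j)>0}.
\end{equation}
Indeed, $H_a(j)$ is $1$ for a clock and $-1$ for channel $4$. For the remaining channels it is $2H-1$, where $H$ is the integer compared with $1$ in \eqref{eq:update}.

The channels will occupy \emph{slots} $s=0,1,\ldots$ of $m$ bits each. Define
\[
 \pi(a)=10^a-10\quad(a\in[k]),\qquad
 \D=\{\pi(a)-\pi(b):a,b\in[k]\}+p\Z\ \subseteq\ 10\Z .
\]
Slot $p\tau+\pi(a)$ belongs to channel $a$ in round $\tau$. These slots are \emph{active}, and all others are \emph{idle}.

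\medskip\noindent
\textbf{Claim 1.} (i) If $a'\ne b'$ and $\pi(a)-\pi(b)\equiv\pi(a')-\pi(b')\pmod p$, then $(a,b)=(a',b')$. (ii) For every idle slot $s$ there is a clock slot $s'$ with $0<s-s'\le p$ and $s-s'\notin\D$.

\noindent\emph{Proof.}
Suppose that integers $\epsilon_1,\ldots,\epsilon_k$ satisfy $\sum_a|\epsilon_a|\le6$ and $\sum_a\epsilon_a10^a\equiv0\pmod p$. The sum has absolute value less than $p$, so it is zero. Its first nonzero coefficient would be divisible by $10$, so all coefficients vanish. Consequently, two multisets of channels of the same size, at most three, are equal whenever their sums of $\pi$ are congruent modulo $p$. In (i) this gives $\{a,b'\}=\{a',b\}$, and the assertion follows.

For (ii), first let $s>\pi(3)=990$. Each of the channels $1,2,3$ has a slot in $[s-p,s)$. If the assertion fails, then $s-\pi(c)\in\D$ for $c=1,2,3$. Write $s\equiv\pi(1)+\pi(a)-\pi(b)$. Since $s$ is idle, $b\notin\{1,a\}$. Choose $c\in\{2,3\}\setminus\{a\}$ and write $s\equiv\pi(c)+\pi(a')-\pi(b')$. Then $\{1,a,b'\}=\{c,a',b\}$ as multisets. The left side has at most one entry outside $\{1,a\}$ and the right side has at least two, a contradiction.

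Now let $0<s<990$. The only elements of $\D$ in this range are $90$ and $900$, and slot $90$ belongs to channel $2$. Hence $s'=0$ works unless $s=900$, in which case $s'=90$ works.\hfill$\blacksquare$

\medskip
We now define the weights. Choose $L\in[3pm,4pm)$ with
\begin{equation}\label{eq:L}
 L\equiv T-m\pi(k-1)\pmod{pm},
\end{equation}
and put $R=L+m\pi(4)+m-1<5pm\le d$. For $a\ne b$, let $\Delta_{ab}\in(0,p)$ be the residue of $\pi(a)-\pi(b)$ modulo $p$. Define three vectors in $\Z^d$, with all unspecified entries zero:
\begin{align}
 &w^{(0)}_\ell=\begin{cases}-(m+1),&L-m\le\ell<L,\\ 1,&L\le\ell<L+m\ \text{ or }\ \ell=R,\end{cases}\label{eq:w0}\\
 &w^{(1)}_{m\Delta_{ab}+e}=V_{a,b}(e)\qquad(a\ne b,\ |e|<m),\label{eq:w1}\\
 &w^{(2)}_\ell=-1\qquad\text{if }\ell\le2pm\text{ and }|\ell-ms|\ge m\text{ for all }s\in\D.\label{eq:w2}
\end{align}
By Claim 1(i), the numbers $\Delta_{ab}$ are distinct multiples of $10$. Hence the indices in \eqref{eq:w1} are distinct and lie in $(0,pm)$. Set
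\[
 B_1=\|w^{(0)}\|_1+1,\qquad B_2=\|w^{(0)}+B_1w^{(1)}\|_1+1,\qquad
 w=w^{(0)}+B_1w^{(1)}+B_2w^{(2)} .
\]
The entries of $w$ have $O(h+\log(pm))$ bits. Write $S^{(i)}_t=\sum_\ell w^{(i)}_\ell z_{t-\ell}$. These scores are integers, so the choice of $B_1$ and $B_2$ gives the following rule for every generated bit:
\begin{equation}\label{eq:priority}
 z_t=1\iff\bigl(S^{(2)}_t,S^{(1)}_t,S^{(0)}_t\bigr)\text{ is nonzero and its first nonzero entry is positive.}
\end{equation}

Fix an $m$-dense prompt $x$, and write $u=u(x)$ and $\rho=\rho(x)$. For the rest of the proof, shift time so that the last one of the prompt is $z_0$. The prompt then occupies the times $\rho-d<t\le\rho$, and
\begin{equation}\label{eq:shifted}
 u_j=z_{j-m+1}\quad(j\in J),\qquad f_w^T(x)=z_{T+\rho}.
\end{equation}
Any $m$ consecutive bits of the sequence that begin at a time at most $0$ contain a one, since they either include $z_0$ or lie within the prompt. We first show that the prompt is followed by silence.

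\medskip\noindent
\textbf{Claim 2.} $z_t=0$ for $0<t<L$.

\noindent\emph{Proof.}
This holds for $t\le\rho$, and we continue by induction. Suppose first that $t<pm$. Since $\D\subseteq10\Z$, we have $w^{(2)}_\ell=-1$ for $(p+1)m\le\ell<(p+2)m$. These weights read $m$ consecutive bits at negative times, so $S^{(2)}_t<0$ and $z_t=0$.

Now suppose that $pm\le t<L$. We always have $S^{(2)}_t\le0$. The vector $w^{(1)}$ reads only times in $(0,t)$, so $S^{(1)}_t=0$. The negative entries of $w^{(0)}$ read $m$ consecutive bits beginning at time $t-L+1\le0$, so they contribute at most $-(m+1)$. Its positive entries contribute at most $m+1$. Thus $S^{(0)}_t\le0$, and $z_t=0$ by \eqref{eq:priority}.\hfill$\blacksquare$

\medskip
From time $L$ on, the LTF writes the slots. Put $E^s=(z_{L+sm+j})_{j\in J}$.

\medskip\noindent
\textbf{Claim 3.} If $s$ is idle, then $E^s=0^m$. If $s=p\tau+\pi(a)$, then $E^s$ is the value written to channel $a$ in round $\tau$ on input $u$.

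\noindent\emph{Proof.}
We use induction on $t=L+sm+j$. Since $L>2pm$, the vectors $w^{(1)}$ and $w^{(2)}$ read only positive times. By Claim 2 and the induction hypothesis, every one at a time in $(0,t)$ lies in an active slot.

Suppose that $s$ is idle. Take $s'$ from Claim 1(ii), and let $\ell=m(s-s')$. Then $w^{(2)}_\ell=-1$ and $z_{t-\ell}=E^{s'}_j=1$. Hence $S^{(2)}_t<0$ and $z_t=0$.

Suppose that $s=p\tau+\pi(a)$. An earlier bit at position $i$ of an active slot $s'$, belonging to channel $b$, is read at the index
\[
 \ell=m(s-s')+(j-i),\qquad\text{where }s-s'\in\D\text{ and }|j-i|<m .
\]
Therefore $S^{(2)}_t=0$ by \eqref{eq:w2}. If $\ell$ equals an index $m\Delta_{a'b'}+e$ of \eqref{eq:w1}, then $s-s'$ and $\Delta_{a'b'}$ are multiples of $10$ at distance less than $2$, so they are equal and $e=j-i$. By Claim 1(i), this happens exactly when $(a',b')=(a,b)$, $b\ne a$, and $s'$ is the most recent slot of channel $b$. Channels that have not yet been written contribute zero. We conclude that
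\[
 S^{(1)}_t=H_a(j).
\]
By \eqref{eq:sign} and \eqref{eq:priority}, the bit $z_t$ is correct, except possibly when $\tau=0$ and $a\in\{1,4\}$. In these two cases $S^{(1)}_t=0$, so $S^{(0)}_t$ decides.

If $\tau=0$ and $a=1$, then $t=L+j$. The negative entries of $w^{(0)}$ read the times $j+1,\ldots,j+m$, which hold zeros by Claim 2. The entry $w^{(0)}_{L+j}=1$ reads $z_0=1$. Hence $z_t=1$, as required for a clock.

If $\tau=0$ and $a=4$, then $t=L+m\pi(4)+j$. The indices in $[L-m,L+m)$ read only times in $(0,L)$. Hence $S^{(0)}_t=z_{t-R}=z_{j-m+1}=u_j$, and $z_t=u_j$, as required for the input register.\hfill$\blacksquare$

\medskip
By \eqref{eq:L}, we have $T=L+m(p\tau+\pi(k-1))$ for an integer $\tau\ge T/(pm)-5\ge\tau_0$. Since $\rho\in J$, time $T+\rho$ is position $\rho$ of the slot of channel $k-1=r+4$ in round $\tau$. Claim 3 and \eqref{eq:shifted} give $f_w^T(x)=F(u)_\rho$.
\end{proof}

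It remains to choose a paged machine that accounts for the unknown shift $\rho(x)$.

\begin{proof}[Proof of Theorem~\ref{thm:simulation}]
We use width $3m$. Page $0$ holds $n$ in binary. Pages $1,\ldots,m$ hold consecutive pieces of $P$, each of length at most $\lceil|P|/m\rceil\le m$, with any empty pieces last. The other pages are empty. Thus Lemma~\ref{lem:registers} applies with $h=O(\log m+|P|/m)$. For $u\in\{0,1\}^{3m}$ and $0\le\rho<3m$, define
\[
 F(u)_\rho=g(\text{the last $n$ bits of }u\,0^\rho).
\]
A paged machine, depending only on $M$, computes $F$ by running $M$ once for each $\rho$. It keeps the page under the program head of $M$ on a tape, and loads an adjacent page when that head leaves it. Preparing a run and simulating one step each take time $O(m)$, so the total time is $O(m^2t)$.

Every $m$-dense prompt is $3m$-dense. Lemmas~\ref{lem:registers} and~\ref{lem:single} therefore give a constant $C$ and, for all $d\ge Cm$ and $T\ge Cm^3t$, weights of the stated length with $f_w^T(x)=F(u(x))_{\rho(x)}$ for every $m$-dense $x$. Since $u(x)0^{\rho(x)}$ is a suffix of $x$, this value is $g(x_{1-n},\ldots,x_0)$.
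\end{proof}

\section{Describing an LTF by a Short Program}\label{sec:converse}

For the converse, we need a description of an LTF that has $O(d^2)$ bits and can be evaluated in space $O(d)$. We use the vertex argument behind the classical bound on integer weights~\cite{muroga1961}, but store the tight constraints and never write down their solution.

\begin{lemma}\label{lem:vertex}
Let $v\in\R^N$, and let $X\subseteq\{0,1\}^N$ contain the unit vectors. For each $\xi\in X$, let $I_\xi\ne\R$ be a closed interval containing $\langle v,\xi\rangle$. Then there are an invertible $N\times N$ matrix $A$ with rows in $X$ and a vector $y$ of finite endpoints of these intervals such that $\tilde v=A^{-1}y$ satisfies $\langle\tilde v,\xi\rangle\in I_\xi$ for all $\xi\in X$. Moreover, for every $c\in\R$,
\begin{equation}\label{eq:det}
 c-\langle\tilde v,\xi\rangle=\frac1{\det A}\det\begin{pmatrix}A&y\\ \xi^{\top}&c\end{pmatrix}.
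\end{equation}
\end{lemma}

\begin{proof}
The polyhedron $\{v':\langle v',\xi\rangle\in I_\xi\text{ for all }\xi\in X\}$ contains $v$. It contains no line, since each coordinate is bounded on at least one side. Hence it has a vertex $\tilde v$, at which $N$ linearly independent constraints are tight. They form the system $A\tilde v=y$. Equation~\eqref{eq:det} is the Schur complement formula.
\end{proof}

The determinant of an integer matrix given by $B$ bits can be computed in space $O(\log^2B)$, and hence in time $B^{O(\log B)}$, because it is in uniform $\mathsf{NC}^2$~\cite{berkowitz1984,cook1985}.

To apply the lemma to a threshold function $\xi\mapsto\ind{\langle v,\xi\rangle\ge0}$ on $X$, scale $v$ so that all its negative values on $X$ are at most $-1$, and use the intervals $(-\infty,-1]$ and $[0,\infty)$. Then $y\in\{-1,0\}^N$, and $\tilde v$ defines the same function on $X$. By \eqref{eq:det} with $c=0$, this function can be evaluated from $(A,y)$ in space $O(\log^2N)$. We call $(A,y)$ a \emph{vertex description} of the function.

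\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P$ attain the minimum defining $K(g)$, and put $m=\lceil K(g)\rceil+1$. A halting computation does not repeat a configuration, so $U$ runs in time $t=2^{O(m)}$. Theorem~\ref{thm:simulation} applies with a horizon $T=2^{O(m)}$ and a dimension $d=O(m)$, which we take large enough that $T\le2^d$. The prompts $1^{d-n}x$ are $m$-dense because $n<m$. Hence $D(g)=O(K(g))$.

Conversely, let $d=D(g)$, with weights $w$ and horizon $T\le2^d$. The rule \eqref{eq:model} is the threshold function of $v=(w,-1)$, evaluated at $(z_{t-1},\ldots,z_{t-d},1)$. Let the program consist of $d$, $T$, and a vertex description of this function on $X=\{0,1\}^{d+1}$. Its length is $O(d^2)$. A fixed machine writes down $1^{d-n}x$ and generates $T$ bits, keeping only the last $d$ bits and a step counter. It uses space $O(d)$. Since $n\le d$, we get $K(g)=O(D(g))$.
\end{proof}

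The second half of this proof also allows real weights, a bias, and any encoding of the input that a fixed machine computes in space $O(d)$. These extensions therefore change $D(g)$ by at most a constant factor. If the weights are integers of $O(d)$ bits, the program can simply list them, and each token then takes polynomial time.

\subsection{Simulating Circuits}\label{sec:circuits}

We use three known results.
\begin{itemize}
\item Given a circuit of fan-in two with $s$ gates and $n\le s$ inputs, together with an input, its value can be computed in space $O(\sqrt{s\log s})$~\cite[Theorem~1.2]{shalunov2025}.
\item Every function of $k$ bits has a circuit of fan-in two with $O(2^k/k)$ gates~\cite{lupanov1958}.
\item Consider layered threshold networks with layer sizes $n_1,\ldots,n_L$, the first layer being the input, where $n_j>18\log(Ln_k)$ for all $j<k$. The logarithm of the number of functions they compute is $\Theta\bigl(\sum_{k<L}\min\{n_1,\ldots,n_k\}\,n_kn_{k+1}\bigr)$~\cite{baldi2019}.
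\end{itemize}

\begin{proof}[Proof of Corollary~\ref{cor:circuits}]
By Theorem~\ref{thm:main}, it suffices to estimate $K(g)$.

\emph{Lower bounds.} We always have $K(g)\ge n$, which settles both parts when $s$ is bounded. Distinct functions on $n$ bits need distinct programs, so a family of $2^B$ such functions has a member with $K(g)=\Omega(\sqrt B)$. In (i), the family contains all functions of the first $k$ bits for some $k\le n$ with $2^k=\Omega(s\log s)$, so $B=\Omega(s\log s)$. In (ii), take layer sizes $(n,s',s',1)$ with $s'=\lfloor(s-1)/2\rfloor$. The condition on the layers holds for large $s\le2^{n^{1/4}}$, and we get
\[
 B=\Omega\bigl(n^2s+\min\{n,s\}s^2\bigr)=\Omega\bigl(ns(n+s)\bigr).
\]

\emph{Upper bound in (i).} The list of gates is a program of $O(s\log s)$ bits, and it can be evaluated in space $O(\sqrt{s\log s})$.

\emph{Upper bound in (ii).} Let $g_1,\ldots,g_s$ be the functions computed at the gates, in topological order. Then $g_i(x)$ is a threshold function of
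\[
 \phi_i(x)=(1,x,g_1(x),\ldots,g_{i-1}(x))\in\{0,1\}^{n+i}.
\]
Take a vertex description $(A_i,y_i)$ on the set consisting of all vectors $\phi_i(x)$ and the unit vectors. Each row of $A_i$ is a unit vector, stored by its index, or a vector $\phi_i(x')$, stored by $x'$ alone. Each row thus takes $O(n)$ bits, and the whole program takes $O(ns(n+s))$ bits.

To compute $g_i$ at the input or at a stored point $x'$, evaluate the determinants in \eqref{eq:det}, recomputing each matrix entry whenever it is requested. Each request makes at most one recursive call, to a gate of smaller index at the input or at a stored point. The recursion has depth at most $s$. Each level keeps a constant number of pointers and the workspace of the determinant algorithm. The total space is $O(s\log^2(n+s))=O(s\sqrt n)$, since $\log s\le n^{1/4}$. Therefore $K(g)=O(\sqrt{ns(n+s)})$.
\end{proof}

For a polynomial horizon in (ii), list integer weights of $O((n+s)\log(n+s))$ bits for every gate~\cite{muroga1961}. Storing the gate values and adding weights column by column takes space $O(n+s)$ and polynomial time. Theorem~\ref{thm:simulation} then gives the dimension $O((n+s)\sqrt{s\log(n+s)})$ stated in the introduction.

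\section{Shattering Random Prompts}\label{sec:random}

We identify a prompt by the bits just before its last one. There is no room to store these keys, so we store only the labels. The next lemma combines two standard ideas, hashing into buckets~\cite{fredman1984} and passing colliding keys to a smaller table~\cite{muller2014}. A lookup loads only two pages, which keeps the horizon quadratic.

\begin{lemma}\label{lem:table}
There is a paged machine with the following property for all sufficiently large widths $m$. For every $1\le n\le\sqrt m$, every $A\subseteq\{0,1\}^n$ with $|A|\le(m/200)^2$, and every $\lambda:A\to\{0,1\}$, there are pages with which the machine halts in time $O(m)$ on every input $u$. If $u$ ends with $y1$ for some $y\in A$, then every bit of the output equals $\lambda(y)$.
\end{lemma}

\begin{proof}
A uniformly random affine map $\mathbb F_2^n\to\mathbb F_2^\ell$ has pairwise independent uniform values. It is described by $(n+1)\ell$ bits, and a multitape machine evaluates it in $O(n\ell)$ steps.

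Let $b$ be a power of two with $m/200<b\le m/100$, and hash $A$ into $b$ buckets by a random affine map. The size of a bucket has mean and variance at most $b$. By Chebyshev's inequality, it reaches $3b$ with probability at most $1/(4b)$. Fix a map for which all buckets have size less than $3b$. Page $0$ holds this map and $n$ in unary.

Each bucket $A_1$ receives one of the pages $1,\ldots,b$, built as follows. While $A_i$ is nonempty, choose $\ell_i$ with $2|A_i|\le2^{\ell_i}<4|A_i|$. Under a random affine map into $\mathbb F_2^{\ell_i}$, each key in $A_i$ collides with another with probability at most $1/2$. Fix a map for which the set $A_{i+1}$ of colliding keys has size at most $|A_i|/2$. Append this map to the page, followed by a table with $2^{\ell_i}$ entries. An entry hit by exactly one key of $A_i$ holds the label of that key, and every other entry holds the symbol $*$.

The tables have at most $4\sum_i|A_i|<24b$ entries in total. There are $O(\log m)$ maps, taking $O(n\log^2m)=o(m)$ symbols together with their separators. With two bits for each of $0$, $1$, $*$, and a separator, the page has length at most $48b+o(m)<m$.

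The machine loads page $0$, extracts the $n$ bits $y$ preceding the last bit of $u$, computes the bucket of $y$, and loads its page. It then passes through the tables in order, looking up $y$ in each. It fills the output with the first entry other than $*$, or with $0$ if there is none. For $y\in A$, this entry is found in the last table $i$ with $y\in A_i$, and it equals $\lambda(y)$. Moving a head by a distance given as an $\ell$-bit number takes $O(2^\ell)$ steps with a binary counter. Hence the total time is $O(m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
For a prompt $x$ with fewer than $m$ trailing zeros, let $y(x)$ be the $n$ bits preceding its last one. Lemmas~\ref{lem:table}, \ref{lem:registers}, and~\ref{lem:single} give an absolute constant $C\ge2$ with the following property. If $d\ge Cm$ and $T\ge Cm^2$, then for all $n,A,\lambda$ as in Lemma~\ref{lem:table} there is $w\in\Z^d$ such that
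\begin{equation}\label{eq:lookup}
 f_w^T(x)=\lambda(y(x))\qquad\text{for every $m$-dense $x$ with }y(x)\in A .
\end{equation}
Set $m=\lfloor d/C\rfloor$, so that $Cm^2\le d^2\le T$. Put $N=\lfloor cd^2\rfloor$ for a sufficiently small $c>0$. For a uniform prompt, conditioned on any number of trailing zeros less than $m$, the key $y(x)$ is uniform. Thus two independent prompts are both $m$-dense and have the same key with probability at most $2^{-n}$.

For the first assertion, take $n=\lfloor\sqrt m\rfloor$. The $N$ prompts are all $m$-dense and have distinct keys, except with probability at most
\[
 Nd2^{-m}+N^22^{-n}\le2^{-c\sqrt d}.
\]
Let $A$ be their set of keys. Since $N\le(m/200)^2$, equation \eqref{eq:lookup} realizes every labeling.

For the second assertion, take $n=\lfloor2\log(m/200)\rfloor$ and $A=\{0,1\}^n$, so that $N\le2^{n-1}$. Choose $\lambda$ uniformly at random, and let the target be a function satisfying \eqref{eq:lookup}. Draw at most $N$ training prompts and one test prompt. With probability at least
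\[
 1-(N+1)d2^{-m}-N2^{-n}\ge\tfrac12-o(1),
\]
all of them are $m$-dense and the test key differs from every training key. Given such prompts, the test label is a fair bit independent of the training labels. The expected error, averaged over $\lambda$, is therefore at least $1/4-o(1)>1/5$. The same bound holds for some fixed $\lambda$.
\end{proof}

\section{Removing the Randomness}\label{sec:stochastic}

We prove Theorem~\ref{thm:stochastic} in two steps. First, we show that a program of quadratic length can replace the coins of a machine with little space. Then we simulate the logistic generator by such a machine.

The first step uses Nisan's generator with its hash functions fixed one at a time~\cite{nisan1992,nisan1994}, followed by Adleman's union bound~\cite{adleman1978}. Derandomization of small space with short advice was also studied by Fortnow and Klivans~\cite{fortnow2006}. We include a proof because we need the space, the time, and the program length simultaneously.

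\begin{lemma}\label{lem:nisan}
Let $M$ be a machine that may toss a fresh fair coin at each step. Suppose that, with program $P$, it always halts within space $S$ and time $t$ on inputs in $\{0,1\}^n$. Suppose also that it outputs $g(x)$ with probability at least $7/8$ for every $x$ in a set $X\subseteq\{0,1\}^n$. Put $m=n+S+\log t+\sqrt{|P|}$. Then a deterministic machine depending only on $M$, with a program of length $O(m^2)$, computes a function on $\{0,1\}^n$ that agrees with $g$ on $X$, in space $O(m)$ and time $t\,m^{O(1)}$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of reachable configurations, where the input is part of the configuration and halting configurations are their own successors. Then $|\Omega|=2^{O(m)}$. Put $k=\lceil\log t\rceil$, and choose $\ell=O(m)$ such that $\eta=|\Omega|^22^{-\ell/2}$ satisfies $2^k\eta\le1/8$. Identify $\{0,1\}^\ell$ with the field $\mathbb F_{2^\ell}$.

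Given maps $h_i(y)=a_iy+b_i$ of this field, let $G_0(y)$ be the first bit of $y$, and define the concatenations
\[
 G_i(y)=G_{i-1}(y)\,G_{i-1}(h_i(y))\in\{0,1\}^{2^i}\qquad(i\in[k]).
\]
Let $A_i(\alpha,\alpha')$ be the fraction of seeds $y$ for which the coins $G_i(y)$ lead from configuration $\alpha$ to configuration $\alpha'$. Each $A_i$ is a stochastic matrix, and $A_0$ is the transition matrix of $M$.

Fix $h_1,\ldots,h_{i-1}$ and choose $h_i$ uniformly. The values $h_i(y)$ are uniform and pairwise independent. Hence $A_i(\alpha,\alpha')$ is an average of $2^\ell$ pairwise independent indicators, with mean $A_{i-1}^2(\alpha,\alpha')$ and variance at most $2^{-\ell}$. Summing the expected absolute deviations over all entries, we can fix $h_i$ with $\|A_i-A_{i-1}^2\|\le\eta$, where $\|\cdot\|$ is the maximum absolute row sum. Stochastic matrices satisfy $\|A^2-B^2\|\le2\|A-B\|$, so induction gives
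\[
 \|A_k-A_0^{2^k}\|\le(2^k-1)\eta\le1/8 .
\]
Thus, for each $x\in X$, at least $3/4$ of the seeds lead to the output $g(x)$. By Hoeffding's inequality, the majority over $8n+1$ independent seeds is wrong on $x$ with probability less than $e^{-n}$. Some list of $8n+1$ seeds therefore has a correct majority on all of $X$.

The new program holds $P$, an irreducible polynomial defining the field, the maps $h_i$, and this list. Its length is $O(m^2)$. The deterministic machine runs $M$ once for each seed and takes the majority. To obtain coin number $j$ of $G_k(y)$, where $0\le j<2^k$, it goes through $i=k,\ldots,1$ and replaces $y$ by $h_i(y)$ whenever the binary digit of $j$ of weight $2^{i-1}$ is one. The coin is the first bit of the result. This takes space $O(m)$ and time $m^{O(1)}$.
\end{proof}

The real parameters of the logistic generator may be arbitrarily large. Following the covering argument of~\cite{doron2026stochastic}, we preserve moderate scores approximately and only require that large scores remain large. Lemma~\ref{lem:vertex} then supplies a sufficiently short description.

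\begin{proof}[Proof of Theorem~\ref{thm:stochastic}]
Put $Q=\lceil4T/\gamma\rceil\ge8$, $m=d+\log Q$, and $v=Q\cdot(w,b)\in\R^{d+1}$. For each $\xi\in\{0,1\}^{d+1}$, choose an interval $I_\xi$ containing $\langle v,\xi\rangle$ from the list
\[
 (-\infty,-Q^2],\qquad[j,j+1]\quad(j\in\Z,\ -Q^2\le j<Q^2),\qquad[Q^2,\infty).
\]
On each of these intervals, $\sigma(\cdot/Q)$ varies by at most $\max\{1/(4Q),e^{-Q}\}\le1/Q$.

Take $(A,y)$ and $\tilde v$ from Lemma~\ref{lem:vertex}. The pair $(A,y)$ has $O(d^2+d\log Q)=O(m^2)$ bits. Let $s(\xi)$ be $\lfloor\langle\tilde v,\xi\rangle\rfloor$ clipped to $[-Q^2,Q^2]$. Binary search with \eqref{eq:det} computes $s(\xi)$ from $(A,y)$ in space $O(m)$. Since $s(\xi)\in I_\xi$,
\begin{equation}\label{eq:approx}
 \bigl|\sigma(s(\xi)/Q)-\sigma(\langle(w,b),\xi\rangle)\bigr|\le1/Q .
\end{equation}

For an integer $|s|\le Q^2$, a dyadic number with $O(\log Q)$ bits within $1/Q$ of $\sigma(s/Q)$ can be computed in space $O(\log Q)$ and time $Q^{O(1)}$. Indeed, $(1-Q^{-3})^{|s|Q^2}$ is within $Q^{-2}$ of $e^{-|s|/Q}$, and it is a product of at most $Q^4$ factors in $[0,1]$, which we multiply in fixed point arithmetic. A machine with fair coins can therefore sample each next token with its probability correct to within $2/Q$. By coupling the two processes step by step, its last token is one with a probability within $2T/Q\le\gamma/2$ of $q^{(T)}_{w,b}(x)$.

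Let the machine repeat this simulation $O(\gamma^{-2})$ times and output the majority. Whenever $|q^{(T)}_{w,b}(x)-1/2|\ge\gamma$, it outputs $\ind{q^{(T)}_{w,b}(x)>1/2}$ with probability at least $7/8$. It uses space $O(m)$, time $2^{O(m)}$, and a program of length $O(m^2)$, which also lists $T$, $Q$, and the number of repetitions. Lemma~\ref{lem:nisan} makes it deterministic within the same bounds. Theorem~\ref{thm:simulation} now gives $w'$ with a horizon $T'=2^{O(m)}$ and a dimension $d'=O(m)=O(d+\log(T/\gamma))$, which we take large enough that $T'\le2^{d'}$.

Finally, suppose that all parameters are at most $2^d$ in absolute value. In place of $(A,y)$, store the entries of $v$ rounded to multiples of $1/(d+1)$, and use this vector as $\tilde v$. This again takes $O(m^2)$ bits. Rounding and taking the floor change $\langle v,\xi\rangle$ by at most $2$, so the left side of \eqref{eq:approx} is at most $1/(2Q)+e^{-Q}\le1/Q$. The randomized machine now runs in time $(dQ)^{O(1)}$. Lemma~\ref{lem:nisan} and Theorem~\ref{thm:simulation} lose only a factor $m^{O(1)}$, so $T'\le(dT/\gamma)^C$.
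\end{proof}

\end{document}
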